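# Stochastic Pruning in Game Trees: One Logarithm per Blunder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower bound for identifying the best move in a game tree with stochastic leaves gives zero weight to many leaves. We ask how often an optimal algorithm samples these pruned leaves. For any tree whose leaf means lie in generic finite grids, we determine the optimal sample complexity, and the expected number of draws of every leaf, up to an additive constant as the risk $\delta$ vanishes. The complexity has the form
$$T_1\ln\tfrac1\delta+T_2\ln\ln\tfrac1\delta+T_3\ln\ln\ln\tfrac1\delta+\dots+O(1),$$
and a tree with $n$ leaves can require $n-1$ terms. In win/loss games with ordered moves we obtain a closed form. The leaves cut off by alpha-beta are drawn $O(1)$ times, and for every other leaf, each blunder on its path applies one more logarithm to its number of draws.

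## 1 Introduction

Alpha-beta search solves a deterministic game while ignoring many of its leaves [11]. Kaufmann and Koolen [9] found a trace of such pruning in games whose leaves can only be evaluated by noisy play-outs. In trees of depth two, the optimal proportions in their lower bound vanish on all but one of the replies to each bad move. They inferred that these leaves should receive far fewer than $\ln(1/\delta)$ samples.

How many samples should they receive, and are all pruned leaves alike?

The answer comes from a regress. An algorithm spends about $\ln(1/\delta)$ samples on the cheapest proof that its move is best. Missing a cheaper proof wastes about as many, so this should happen with probability at most about $1/\ln(1/\delta)$. The algorithm therefore needs a second proof, of size $\ln\ln(1/\delta)$, that the first one is the cheapest. The second proof should also be the cheapest, which calls for a third, and so on. We show that this regress ends, and that it accounts for all but $O(1)$ of the samples.

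### 1.1 A grid model for Monte-Carlo Tree Search

We use the model of [9, 16] with accuracy $\epsilon=0$. A tree of MAX and MIN nodes has a MAX root and $n$ leaves. Drawing leaf $\ell$ returns an independent Bernoulli variable with mean $\mu_\ell$. The means determine the minimax value $V_s$ of each node and the best root move $s^*(\mu)$.

We add one assumption: each $\mu_\ell$ belongs to a known finite grid $G_\ell\subset(0,1)$, which may be arbitrarily fine. The grids are disjoint, so the best move is unique. We write $\mathcal M=\prod_\ell G_\ell$ and suppose that $s^*$ is not constant on $\mathcal M$.

Let $d$ be the binary Kullback-Leibler divergence. Throughout, the grids are *generic*: for each $\mu\in\mathcal M$, the numbers $d(\mu_\ell,v)$, over all leaves $\ell$ and all $v\in G_\ell\setminus\{\mu_\ell\}$, are algebraically independent over $\mathbb Q$. Almost all grids of given sizes are generic, because $v\mapsto d(\mu_\ell,v)$ has nonzero derivative away from $\mu_\ell$ and a nonzero polynomial vanishes only on a null set.

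A possibly randomized algorithm draws leaves sequentially, stops at a time $\tau$, and recommends a move $\hat s$. It is *$\delta$-correct* if, for every $\mu\in\mathcal M$, it stops almost surely and $\mathbb P_\mu(\hat s\ne s^*(\mu))\le\delta$. We write $N_\ell$ for the number of draws of $\ell$, and
$$L_1=\ln(1/\delta),\qquad L_{k+1}=\ln L_k .$$
All statements concern sufficiently small $\delta$. The constants $c,C>0$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on the tree and the grids.

**Related work.** The algorithms of [6, 9, 16] come with bounds that charge order $L_1$ samples to every leaf. Track-and-Stop [4] and its successors [2, 3] attain the optimal coefficient of $L_1$. Nameki et al. [14] do so efficiently for comparing the value of a tree with a threshold.

With finitely many hypotheses, our problem is an instance of Chernoff's sequential design of experiments [1]. Second-order efficiency in that framework was studied by Keener [10] and by Lalley and Lorden [13]. The recent paper [17] classifies the order of the second term for up to five hypotheses. Chernoff's first-order theory was extended in [15] to experiments that may carry no information about some pairs of hypotheses. Leaves are such experiments, and this is the source of the hierarchy studied here.

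Three of our ingredients have clear antecedents. Passing from one level of the hierarchy to the next is an argument of Lai–Robbins and Graves–Lai type [5, 12]. Steering a vector of log-likelihood ratios into a corner at bounded extra cost is the theme of [10, 13]. Guessing an instance and then verifying it appears in [8].

**Our contribution.** We assign to each leaf a *rank* $r\in\{1,\dots,n,\infty\}$ and a target number of draws, which is of order $L_r$, or zero if $r=\infty$. We give an algorithm whose sample complexity is at most the sum of the targets plus $O(1)$ on every instance (Theorem 4). We prove a matching lower bound, and show that every algorithm with this guarantee meets each individual target up to $O(1)$ (Theorem 9 and Corollary 10). We compute the ranks in ordered trees of any shape (Theorem 7) and in the depth-two setting of [9] (Proposition 8).

## 2 Ranks and the Guess-and-Verify algorithm

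We first define the targets, then explain how to correct them for noise, and finally describe the algorithm.

### 2.1 A hierarchy of alternatives

Start from the usual alternatives,
$$\mathrm{Alt}_1(\mu)=\{\lambda\in\mathcal M: s^*(\lambda)\ne s^*(\mu)\}.$$
Given $\mathrm{Alt}_1(\mu),\dots,\mathrm{Alt}_k(\mu)$, consider the linear program
$$P_k(\mu):\quad \min_{x\ge0}\ \sum_\ell x_\ell\quad\text{subject to}\quad \sum_\ell x_\ell\, d(\mu_\ell,\lambda_\ell)\ge L_j\quad\text{for all } j\le k,\ \lambda\in \mathrm{Alt}_j(\mu).$$
Its value has the form $\sum_{j\le k}T_j(\mu)L_j$, and this defines $T_k(\mu)$. The next alternatives are the instances that first become cheaper at order $k$:
$$\mathrm{Alt}_{k+1}(\mu)=\{\lambda\in\mathcal M: s^*(\lambda)=s^*(\mu),\ \ T_j(\lambda)=T_j(\mu)\ \text{for } j<k,\ \ T_k(\lambda)<T_k(\mu)\}.$$
Thus $T_1$ is the characteristic time $T^*$ of [9], with alternatives restricted to $\mathcal M$. The two lemmas of this section are proved in Appendix A.

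**Lemma 1.** *The numbers $T_k(\mu)$ are well defined, nonnegative and independent of $\delta$. There is $m(\mu)\in\{1,\dots,n\}$ such that $T_k(\mu)>0$ exactly for $k\le m(\mu)$. The program $P(\mu):=P_{n+1}(\mu)$ has a unique solution $\nu(\mu)$, whose coordinates are fixed linear combinations of $L_1,\dots,L_{m(\mu)}$.*

We call $\nu_\ell(\mu)$ the *target* of $\ell$. The *rank* $r_\mu(\ell)$ is the least $k$ such that $L_k$ has a nonzero coefficient in $\nu_\ell(\mu)$. That coefficient is then positive. The rank is $\infty$ if $\nu_\ell(\mu)=0$. We omit $\mu$ when it is clear.

### 2.2 Deficits

Drawing each leaf exactly $\nu_\ell$ times would leave fluctuations of order $\sqrt{L_1}$ in the evidence, which exceed all the terms we want to identify. We therefore let the targets react to the data.

Fix $\mu$ and write the constraints of $P(\mu)$, including $x\ge0$, as *rows* $a_i\cdot x\ge b_i$. Let $M_\ell$ be the sum of $X-\mu_\ell$ over the samples $X$ of leaf $\ell$. Define
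$$\Lambda_i=a_i\cdot N+h_i\cdot M,$$
where $h_i=0$ for a nonnegativity row, and $h_{i\ell}=\operatorname{logit}\mu_\ell-\operatorname{logit}\lambda_\ell$ for the row of an alternative $\lambda$. In the second case, $\Lambda_i$ is the log-likelihood ratio of $\mu$ against $\lambda$.

Let $B$ be a basis of $n$ independent rows that is optimal for all small $\delta$ (see Appendix A). Let $A$ and $H$ be the matrices with rows $a_i$ and $h_i$ for $i\in B$. Then $A\nu=(b_i)_{i\in B}$, and $\mathbf 1=\sum_{i\in B}q_ia_i$ with $q\ge0$. We set
$$K=-A^{-1}H,\qquad D=\nu+KM-N,$$
and call $D_\ell$ the *deficit* of $\ell$. With $\sigma_i=a_i\cdot\nu-b_i\ge0$ and $g_i=a_iK+h_i$, every row satisfies
$$\Lambda_i-b_i=\sigma_i+g_i\cdot M-a_i\cdot D. \tag{1}$$
For $i\in B$, both $\sigma_i$ and $g_i$ vanish. Genericity enters only through the following lemma.

**Lemma 2.**

*(a) $q_i>0$ for all $i\in B$.*

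*(b) If leaf $j$ has finite rank and $g_{ij}\ne0$, then $\sigma_i\ge cL_{r(j)}$.*

*(c) $K_{\ell j}=0$ whenever $r(j)<r(\ell)$.*

By (b), the noise of a leaf either cancels from a constraint or is small compared with its slack. By (c), the noise of a heavily sampled leaf never affects the deficit of a lightly sampled one.

### 2.3 The Guess-and-Verify architecture

The test below uses three constants $\kappa,\rho,\omega$, chosen in Section 3.1.

> **Verify($\mu$).** Start from $N=M=0$ and use fresh samples. *Reject* as soon as some leaf has $|M_\ell|>\rho N_\ell+\omega$.
>
> For $k=m(\mu),\dots,1$:
>
> 1. *Screening.* Draw the leaves of rank at most $k$ in round-robin order until each has $\lceil\kappa L_k\rceil$ samples.
> 2. *Steering.* While some leaf of rank $k$ has a positive deficit, draw a leaf of rank $k$ with the largest deficit.
>
> If all stages are completed, *accept*.

**Guess-and-Verify** picks $\mu$ uniformly from $\mathcal M$ and runs Verify($\mu$) with $\delta$ replaced by $\delta/(2|\mathcal M|)$. It repeats this independently until some $\mu$ is accepted, and then recommends $s^*(\mu)$.

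## 3 Analysis of Guess-and-Verify

### 3.1 Choosing the constants

Fix $\kappa,W>0$ such that
$$4\kappa L_{r(\ell)}\le\nu_\ell\le WL_{r(\ell)}\tag{2}$$
for all instances and all leaves of finite rank. Next choose $\rho>0$ small enough for the following lemma, and at most half the distance between any two points of the same grid. The proof is in Appendix B.

**Lemma 3.** *If $\rho$ is small enough, then for every fixed $\omega$ and all small $\delta$, every run of Verify($\mu$) has the following properties.*

*(a) Each leaf of finite rank has $N_\ell\le3WL_{r(\ell)}$.*

*(b) When steering begins at stage $k$, the deficits of rank $k$ lie in $[2\kappa L_k,WL_k]$. They do not change after that stage.*

*(c) On acceptance, $\Lambda_i\ge b_i$ for every row $i$.*

Finally, choose $\omega$ so large that $2n\,e^{-4\rho\omega}\sum_{t\ge1}e^{-2\rho^2t}\le1/2$. By Hoeffding's inequality, Verify($\mu$) then accepts with probability at least $1/2$ when $\mu$ is the true instance.

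### 3.2 Complexity term and sample complexity guarantee

Our complexity term is
$$F(\mu)=\sum_\ell\nu_\ell(\mu)=\sum_{k=1}^{m(\mu)}T_k(\mu)L_k .$$

**Theorem 4.** *Guess-and-Verify is $\delta$-correct, and $\mathbb E_\mu[\tau]\le F(\mu)+C$ for all $\mu\in\mathcal M$.*

### 3.3 Comparison with previous work

The asymptotically optimal algorithms of [2, 4, 14] do not need grids, but they are only guaranteed to be optimal to first order. The forced exploration in [4, 14] already gives every leaf order $\sqrt{L_1}$ samples. The refinements in [10, 13, 17] concern the second order. To our knowledge, no earlier result exhibits an unbounded number of iterated logarithms in an optimal sample complexity, or determines the optimal number of draws of every leaf up to a constant.

The proofs of Theorems 4 and 9 use only that $s^*$ is a function on $\mathcal M$. They therefore apply to any identification problem with a unique answer on generic grids.

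### 3.4 Proof of Theorem 4

Steering has bounded overshoot, by the following lemma from Appendix B. We write $e_\ell$ for the unit vectors.

**Lemma 5.** *Let $Y(t)\in\mathbb R^p$ be an adapted process, let $Z(t)=\max_\ell Y_\ell(t)$, and let $S$ be the first time at which $Z\le0$. Suppose that for $t<S$,*
$$Y(t+1)=Y(t)-e_{I_t}+\xi_{t+1},$$
*where $I_t$ is a maximal coordinate chosen at time $t$, and $\xi_{t+1}$ is conditionally centered with $\|\xi_{t+1}\|_\infty\le\Xi$. If $\min_\ell Y_\ell(0)\ge\alpha Z(0)>0$ for some $\alpha\in(0,1]$, then $\mathbb E\|Y(S)\|_1$ is bounded in terms of $p,\Xi,\alpha$ only.*

Fix the true instance $\lambda$. Let $\tau_\mu$ be the duration of one call to Verify($\mu$), and let $p_\mu$ be its probability of acceptance.

**Lemma 6.** *If $\lambda\in\mathrm{Alt}_k(\mu)$, then $p_\mu\le e^{-L_k}$. For every $\mu$, one has $\mathbb E_\lambda[\tau_\mu]\le p_\mu F(\mu)+C$.*

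*Proof.* For the row $i$ of $\lambda$, a change of measure gives $p_\mu=\mathbb E_\mu[e^{-\Lambda_i}\mathbb 1_{\rm accept}]$. Lemma 3(c) proves the first claim.

*Rejected calls.* Generate the sample sequence of each leaf in advance. Let $J_\ell$ be the first sample size at which leaf $\ell$ meets the rejection condition. Hoeffding's inequality gives
$$\mathbb P_\lambda(J_\ell=t)\le Ce^{-ct}\ \text{ if }\lambda_\ell=\mu_\ell,\qquad \mathbb P_\lambda(J_\ell\ge t)\le Ce^{-ct}\ \text{ if }\lambda_\ell\ne\mu_\ell .$$
If $\ell$ causes the rejection, then $\tau_\mu\le CJ_\ell$. Indeed, during screening at stage $k$, the leaves of rank at most $k$ have at most $J_\ell$ samples. Any other sampled leaf has at most $3WL_{k+1}\le3WJ_\ell/\kappa$. During steering, $J_\ell\ge\kappa L_k$ and all counts are at most $3WL_k$. Since also $N_\ell\le J_\ell$, we obtain
$$\mathbb E_\lambda[\tau_\mu\mathbb 1_{\rm reject}]\le C,\qquad\text{and}\qquad \mathbb E_\lambda[N_\ell]\le C\ \text{ whenever }\lambda_\ell\ne\mu_\ell. \tag{3}$$

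*Accepted calls.* The definition of $D$ gives $\tau_\mu=F(\mu)+\mathbf 1\cdot KM-\mathbf 1\cdot D$. We bound the last two terms.

If $\lambda_\ell=\mu_\ell$, optional stopping gives $\mathbb E_\lambda[M_\ell\mathbb 1_{\rm accept}]=-\mathbb E_\lambda[M_\ell\mathbb 1_{\rm reject}]$. This is $O(1)$ by (3), since $|M_\ell|\le N_\ell\le\tau_\mu$. If $\lambda_\ell\ne\mu_\ell$, then $\mathbb E_\lambda|M_\ell|\le C$ directly by (3).

Deficits of infinite rank are zero, by Lemma 2(c). Consider those of rank $k$. If $\lambda$ and $\mu$ agree on all leaves of rank $k$, apply Lemma 5 to the steering phase, continued without the rejection rule. Its initial condition holds by Lemma 3(b). If instead $\lambda_j\ne\mu_j$ for some $j$ of rank $k$, then on acceptance these deficits are at most $CL_k\le CN_j/\kappa$ in absolute value, and (3) applies. Hence $\mathbb E_\lambda[\|D\|_1\mathbb 1_{\rm accept}]\le C$. ∎

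Replacing $\delta$ by $\delta/(2|\mathcal M|)$ changes every $L_k$, and hence $F$, by $O(1)$. We have $\sum_\mu p_\mu\ge p_\lambda\ge1/2$, and every guess with a wrong move has $p_\mu\le\delta/(2|\mathcal M|)$. The accepted guess is distributed proportionally to $p_\mu$, so the error probability is at most $\delta$.

By Wald's identity and Lemma 6,
$$\mathbb E_\lambda[\tau]=\frac{\sum_\mu\mathbb E_\lambda[\tau_\mu]}{\sum_\mu p_\mu}\le F(\lambda)+C+2\sum_\mu p_\mu\,(F(\mu)-F(\lambda))^+ .$$
A guess with a wrong move contributes $O(\delta L_1)$ to the sum. Any other guess with $F(\mu)>F(\lambda)$ has $\lambda\in\mathrm{Alt}_{k+1}(\mu)$ for some $k\le n$. Then $F(\mu)-F(\lambda)=O(L_k)$, while $p_\mu\le e^{-L_{k+1}}=1/L_k$. Every term is therefore bounded, which proves Theorem 4. ∎

## 4 Ranks in game trees

### 4.1 Ordered trees

Suppose the root offers two moves. One is a draw, that is, a leaf with grid $\{1/2\}$. The other leads to a node $o$ carrying an arbitrary game tree, whose grids all have points on both sides of $1/2$. The definitions below refer to the subtree of $o$, with children ordered from left to right.

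The *status* of a node is *won* if $V_s>1/2$ and *lost* otherwise. A child is *good* if it is a won child of a MAX node or a lost child of a MIN node. A *blunder* is an edge whose endpoints have different statuses: the player had a good move and chose a bad one. Let $\beta(s)$ be the number of blunders between $o$ and $s$.

A node is *visited* if neither it nor any of its ancestors has a good sibling on its left. These are exactly the nodes examined by left-to-right alpha-beta search when it is given the true win/loss statuses.

Let $1/w_\ell(\mu)$ be the minimum of $d(\mu_\ell,v)$ over the points $v\in G_\ell$ on the other side of $1/2$. The cost $\Gamma_s(\mu)$ of proving the status of $s$ follows the first-order recursion of [14]:
$$\Gamma_s=\begin{cases}w_s&\text{if $s$ is a leaf},\\ \min\{\Gamma_u: u\text{ a good child of }s\}&\text{if $s$ has a good child},\\ \sum_{u\text{ child of }s}\Gamma_u&\text{otherwise.}\end{cases}$$
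The model is *ordered* if good moves further left are cheaper to prove good. Precisely, we require $\Gamma_s(\lambda)<\Gamma_{s'}(\mu)$ whenever $s$ is a sibling to the left of $s'$, $s$ is good under $\lambda$, and $s'$ is good under $\mu$.

In a complete tree with alternating levels, it suffices that $\max w_\ell<\min w_{\ell'}$ whenever $\ell$ is left of $\ell'$, since the two proofs have equally many leaves. In an arbitrary tree, it suffices that $\min w_{\ell'}$ exceeds the sum of $\max w_\ell$ over the leaves on its left. Both conditions are open. They hold for grids tightly clustered around $1/2\pm\gamma_\ell$, with suitably decreasing $\gamma_\ell$. So every tree admits generic ordered grids.

**Theorem 7.** *In an ordered model, for every $\mu\in\mathcal M$,*
$$\nu_\ell(\mu)=\begin{cases}w_\ell(\mu)\,L_{1+\beta(\ell)}&\text{if $\ell$ is visited},\\0&\text{otherwise.}\end{cases}$$

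The proof is in Appendix C. As an example, let $o$ carry a binary MAX–MIN–MAX tree with the following statuses.

| Leaf | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Status | lost | won | lost | lost | won | won | lost | won |
| Blunders | 3 | 2 | 1 | 1 | 0 | cut off | 1 | 0 |
| Target | $w_1L_4$ | $w_2L_3$ | $w_3L_2$ | $w_4L_2$ | $w_5L_1$ | $0$ | $w_7L_2$ | $w_8L_1$ |

In a binary tree with alternating levels, the statuses can be chosen so that every edge of the leftmost path is a blunder. A complete tree of depth $h$ at $o$ then needs $h+1$ terms. If instead every right child is a leaf, the $n-1$ leaves below $o$ have the distinct ranks $1,\dots,n-1$. The bound $m\le n$ of Lemma 1 is thus tight up to one.

### 4.2 Trees of depth two

We now return to the setting of [9]. Leaf $(i,j)$ is reply $j$ to move $i$. Fix $\mu$ with $\mu_{i1}<\mu_{ij}$ for $j\ge2$ and $\mu_{11}>\mu_{i1}$ for $i\ge2$. The *pruned* leaves are those with $i,j\ge2$. Grids have *mesh* $\eta$ if each of them meets every interval of length $\eta$ in $(0,1)$.

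**Proposition 8.** *Consider generic grids containing $\mu$ whose mesh tends to zero. Eventually the pruned leaves have rank 2 and all other leaves have rank 1. For a pruned leaf, the coefficient of $L_2$ in $\nu_{ij}$ converges to $1/d(\mu_{ij},\mu_{i1})$.*

The proof is in Appendix C. The limit is the Lai–Robbins allocation [12] for the opponent, at a horizon of order $\ln(1/\delta)$. Below a bad move, optimal identification therefore samples as an optimal regret minimizer would.

## 5 Lower bounds and discussion

Define the *excess* of an algorithm by $R=\max_{\mu\in\mathcal M}(\mathbb E_\mu[\tau]-F(\mu))^+$. The next result is proved in Appendix D.

**Theorem 9.** *Every $\delta$-correct algorithm with finite excess $R$ satisfies, for all $\mu\in\mathcal M$ and all leaves $\ell$,*
$$\mathbb E_\mu[\tau]\ge F(\mu)-C\ln(2+R)\qquad\text{and}\qquad \big|\mathbb E_\mu[N_\ell]-\nu_\ell(\mu)\big|\le C(1+R).$$

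Saving a large number $x$ of samples on one instance thus costs at least $e^{cx}$ on another. In particular, the optimal behavior does not depend on how instances are weighted.

**Corollary 10.** *Fix a prior $\pi$ with full support on $\mathcal M$, and allow constants to depend on it. Then*
$$\inf_{\delta\text{-correct}}\ \sum_\mu\pi(\mu)\,\mathbb E_\mu[\tau]=\sum_{k=1}^n\Big(\sum_\mu\pi(\mu)T_k(\mu)\Big)L_k+O(1).$$
*Every $\delta$-correct algorithm within $O(1)$ of this infimum has $\mathbb E_\mu[N_\ell]=\nu_\ell(\mu)+O(1)$ for all $\mu$ and $\ell$.*

*Proof.* Theorem 4 gives the upper bound. By Theorem 9,
$$\sum_\mu\pi(\mu)\big(\mathbb E_\mu[\tau]-F(\mu)\big)\ge R\min_\mu\pi(\mu)-C\ln(2+R).$$
The right side is bounded below and tends to infinity with $R$. This gives the lower bound, and shows that $R=O(1)$ for a near-optimal algorithm. The second inequality of Theorem 9 concludes. ∎

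**Future directions.** These results describe the structure of optimal search as $\delta\to0$. The constants may be exponential in $n$, and Guess-and-Verify is not meant as a practical method. For ordered trees, Theorem 7 suggests that a local rule resembling alpha-beta could attain the same counts. Our theorems also do not cover a continuum of means, since the constants are not uniform in the mesh. It is open how many ranks survive in that setting.

## A Proofs of Lemmas 1 and 2

**The hierarchy.** We argue by induction on $k$, for all instances at once. Every alternative differs from $\mu$, so $P_k(\mu)$ is feasible and has a basis that is both primal and dual feasible.

Dual feasibility of a basis does not depend on $\delta$. Primal feasibility is a finite list of sign conditions on fixed linear combinations of $L_1,\dots,L_k$, and each such sign is eventually constant. As there are finitely many bases, one of them is optimal for all small $\delta$. The value is then $\sum_{i\in B}q_ib_i$, a nonnegative combination of at most $n$ of the $L_j$.

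Adding $CL_k$ to every coordinate of a solution of $P_{k-1}$ makes it feasible for $P_k$. The two values differ by $O(L_k)$, so their first $k-1$ coefficients agree, and $T_k\ge0$ is well defined. Clearly $T_1>0$. If $T_k(\mu)=0$, then $\mathrm{Alt}_{k+1}(\mu)$ is empty and $T_{k+1}(\mu)=0$. The positive coefficients therefore form an initial segment of length $m\le n$.

**Lemma 2(a) and uniqueness.** Now let $B$ be the basis for $P(\mu)$, and suppose $q_i=0$. The determinant formed by $\mathbf 1$ and the other $n-1$ rows vanishes. It is an integer polynomial in the divergences $d(\mu_\ell,v)$, so by genericity it vanishes identically.

Multiply all divergences of leaf $\ell$ by $t_\ell>0$, and then divide column $\ell$ by $t_\ell$. This shows that $(1/t_\ell)_\ell$ lies in the span of the original $n-1$ rows for every positive $t$, which is impossible. Hence $q>0$.

A feasible $x$ exceeds the optimal value by $\sum_{i\in B}q_i(a_i\cdot x-b_i)$. So the only solution is $\nu=A^{-1}(b_i)_{i\in B}$. Since $T_k=0$ for $k>m$, no row of $B$ has right side $L_k$ with $k>m$. This completes the proof of Lemma 1.

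**Lemma 2(b).** Keep the basis and the right sides fixed, and regard the divergences as variables. Then $\sigma_i=\sum_k\sigma_{ik}L_k$, where each $\sigma_{ik}$ is a rational function over $\mathbb Q$.

Add $t(\operatorname{logit}\mu_j-\operatorname{logit}v)$ to each divergence $d(\mu_j,v)$ of leaf $j$. Every row $a_i$ becomes $a_i+th_{ij}e_j$. Differentiating at $t=0$ gives
$$\nu'=\nu_jKe_j,\qquad \sigma_i'=h_{ij}\nu_j+a_i\cdot\nu'=g_{ij}\nu_j .$$
If $g_{ij}\ne0$, the coefficient of $L_{r(j)}$ in $\sigma_i'$ is nonzero. Thus $\sigma_{i,r(j)}$ is not the zero function, and by genericity it is nonzero at the actual divergences. As $\sigma_i\ge0$ for small $\delta$, its first nonzero coefficient is positive and has index at most $r(j)$.

**Lemma 2(c).** Apply (b) to the row $x_\ell\ge0$, for which $\sigma_i=\nu_\ell$ and $g_{ij}=K_{\ell j}$. ∎

## B Proofs of Lemmas 3 and 5

### B.1 Proof of Lemma 3

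Let $\|K\|$ be the largest absolute row sum of $K$. We prove (a) by induction over the draws. Screening respects the bound. By Lemma 2(c), the deficit of a leaf of rank $k$ involves only leaves of rank at least $k$. So steering draws such a leaf $\ell$ only when
$$N_\ell<\nu_\ell+(KM)_\ell\le WL_k+\|K\|(3\rho WL_k+\omega).$$
The right side is at most $3WL_k-1$ if $\rho\|K\|\le1/3$ and $\delta$ is small. This proves (a).

Before any rejection, we therefore have $|M_j|\le4\rho WL_{r(j)}$ for leaves of finite rank. The other leaves are never drawn and have $M_j=0$.

For small $\rho$, it follows that $|(KM)_\ell|\le\kappa L_k/2$ when $r(\ell)=k$. Together with (2), this gives the interval in (b). Later stages draw only leaves of smaller rank, which do not affect $D_\ell$.

For small $\rho$, Lemma 2(b) also gives $|g_i\cdot M|\le C\rho\,\sigma_i\le\sigma_i$. On acceptance, the deficits of finite rank are nonpositive, and the others are zero by Lemma 2(c). Since $a_i\ge0$, identity (1) gives (c). ∎

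### B.2 Proof of Lemma 5

In this proof, constants depend only on $p,\Xi,\alpha$. Let $\psi(t)=\sum_\ell e^{\theta Y_\ell(t)}$. The coordinate $I_t$ carries at least a fraction $1/p$ of this sum. By Hoeffding's lemma, for a small fixed $\theta>0$ and on $\{t<S\}$,
$$\mathbb E[\psi(t+1)\mid\mathcal F_t]\le e^{\theta^2\Xi^2/2}\Big(1-\frac{1-e^{-\theta}}p\Big)\psi(t)\le e^{-c}\psi(t).$$
Since $\psi>1$ before time $S$, we obtain on $\{t<S\}$
$$\mathbb P(S>t+u\mid\mathcal F_t)\le p\,e^{\theta Z(t)-cu}.\tag{4}$$
In particular, $\mathbb E[S-t\mid\mathcal F_t]\le C(1+Z(t))$. Apply this at the first time when $Z\le z$. The expected number of times $t<S$ with $Z(t)\le z$ is then at most $C(1+z)$. Summing over integers $z$ shows that, for each fixed $c>0$,
$$\mathbb E\sum_{t<S}e^{-cZ(t)}\le C.\tag{5}$$

Fix a coordinate $\ell$, and let $y\ge\alpha Z(t)$. Take $u=\lceil C_1y\rceil$ with $C_1$ large. Combining (4) with the maximal Hoeffding inequality for martingales [7] over $u$ steps gives, on $\{t<S\}$,
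$$\mathbb P\Big(\sum_{s=t+1}^S\xi_{s,\ell}\le-y\ \Big|\ \mathcal F_t\Big)\le Ce^{-cy}.\tag{6}$$

Let $t$ be the last time before $S$ with $I_t=\ell$, or $t=0$ if there is none. In both cases $Y_\ell(t)\ge\alpha Z(t)$, and hence
$$Y_\ell(S)\ge\alpha Z(t)-1+\sum_{s=t+1}^S\xi_{s,\ell}.$$
A union bound over the possible values of $t$, followed by (6) and (5), yields for $y\ge0$
$$\mathbb P(Y_\ell(S)\le-1-y)\le C\,\mathbb E\sum_{t<S}e^{-c(y+\alpha Z(t))}\le Ce^{-cy}.$$
As $Y_\ell(S)\le0$, integrating over $y$ proves the lemma. ∎

## C Computing the ranks

### C.1 Proof of Theorem 7

Give each visited node $s$ the *level* $1+\beta(s)$. Call it a *head* if it is $o$ or if the edge from its parent is a blunder.

If a visited node has no good child, all its children are visited and share its level. Otherwise its visited children are the first good child, which shares its level, and the children further left, which are heads of the next level. By induction, the visited leaves below $s$ that share its level determine its status. Since the model is ordered, their costs $w_\ell$ sum to $\Gamma_s$.

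Let $t_k(\mu)$ be the total cost of the visited leaves of level $k$. Define $x^k_\ell=w_\ell L_j$ if $\ell$ is visited with level $j\le k$, and $x^k_\ell=0$ otherwise. We show by induction on $k$ that $x^k$ solves $P_k(\mu)$ for every $\mu$, so that $T_k=t_k$. Uniqueness then gives the theorem. Assume $T_j=t_j$ for $j<k$.

**Feasibility.** Let $\lambda\in\mathrm{Alt}_j(\mu)$ with $j\le k$. Its constraint holds if $\lambda$ differs from $\mu$ at a leaf of level less than $j$, or changes the status of a leaf of level $j$.

Suppose neither happens. Then all visited nodes of level at most $j$ keep their status. These include $o$, and all visited children of nodes of level less than $j$. Descending from $o$, we find that the visited nodes of each level $i<j$ are the same under $\lambda$ and $\mu$. Hence $s^*(\lambda)=s^*(\mu)$ and $t_i(\lambda)=t_i(\mu)$ for all $i<j$. This contradicts $\lambda\in\mathrm{Alt}_j(\mu)$.

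**Changing a head gives an alternative.** Let $s$ be a head of level $j\le k$. Suppose $\lambda$ differs from $\mu$ only below $s$ and changes the status of $s$. We claim that $\lambda\in\mathrm{Alt}_j(\mu)$.

This is clear for $s=o$. Otherwise $s$ becomes the first good child of its parent, replacing a sibling $s'$ on its right. The parent has level $j-1$ and keeps its status. So the best move and $t_1,\dots,t_{j-2}$ are unchanged, while $t_{j-1}$ changes by $\Gamma_s(\lambda)-\Gamma_{s'}(\mu)<0$. This proves the claim.

**Optimality.** Let $x$ be feasible for $P_k(\mu)$. For any node $u$, let $\mathcal L_u$ be the set of leaves reached from $u$ without a blunder. Let $\phi_u$ be the minimum of $\sum_\ell x_\ell d(\mu_\ell,\lambda_\ell)$ over the instances $\lambda$ that differ from $\mu$ only on $\mathcal L_u$ and change the status of $u$. Then
$$\Gamma_u\phi_u\le\sum_{\ell\in\mathcal L_u}x_\ell .\tag{7}$$
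For a leaf, this is an equality. If $u$ has no good child, changing any one child changes $u$. So $\phi_u$ is at most the minimum over the children, while $\Gamma_u$ is the sum. If $u$ has a good child, changing all good children changes $u$. So $\phi_u$ is at most the sum over good children, while $\Gamma_u$ is the minimum. In both cases (7) follows by induction.

By the claim, a head $s$ of level $j\le k$ has $\phi_s\ge L_j$. The sets $\mathcal L_s$ of distinct heads are disjoint. Summing (7) over these heads gives $\sum_\ell x_\ell\ge\sum_{j\le k}t_jL_j=\sum_\ell x^k_\ell$. ∎

### C.2 Proof of Proposition 8

Fix $\varepsilon>0$ such that $2\varepsilon<\min(\mu_{i1},\,\mu_{ij}-\mu_{i1})$ for all pruned $(i,j)$. By compactness, there is $\gamma=\gamma(\varepsilon)\in(0,1)$ such that, for small mesh $\eta$,
$$d(u',\theta')\le\gamma\, d(u,\theta)\quad\text{whenever}\quad u\ge0,\ \ u+\varepsilon\le u'\le\theta\le\mu_{11},\ \ \theta\le\theta'\le\theta+\eta.\tag{8}$$

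**Exchange claim.** *Let $\lambda$ have best move 1 and agree with $\mu$ below that move. Let $\ell,\ell'$ be replies to a move $i\ge2$ with $\lambda_\ell+\varepsilon\le\lambda_{\ell'}$. If $x$ is feasible for $P_1(\lambda)$, then so is $x'=x-te_{\ell'}+\gamma te_\ell$ for $0\le t\le x_{\ell'}$.*

Given $\lambda'\in\mathrm{Alt}_1(\lambda)$, it suffices to find $\lambda''\in\mathrm{Alt}_1(\lambda)$ such that
$$\sum_a x_a\,d(\lambda_a,\lambda''_a)\le\sum_a x'_a\,d(\lambda_a,\lambda'_a).\tag{9}$$
If move $i$ does not beat move 1 under $\lambda'$, obtain $\lambda''$ by resetting the leaves below $i$ to their values in $\lambda$.

Otherwise, we may assume that the value $\theta$ of move 1 under $\lambda'$ is at most $\mu_{11}$, by resetting the leaves below move 1 if necessary. Obtain $\lambda''$ by replacing $\lambda'_{\ell'}$ with the smallest grid point that exceeds $\theta$ and is at least $\lambda_{\ell'}$. This does not increase the divergence at $\ell'$. So the left side of (9) minus the right side is at most
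$$t\,\big[d(\lambda_{\ell'},\lambda''_{\ell'})-\gamma\, d(\lambda_\ell,\lambda'_\ell)\big].$$
If $\lambda_{\ell'}>\theta$, the first divergence is zero. Otherwise the bracket is nonpositive by (8), since $\lambda'_\ell>\theta$. This proves the claim. In particular, optimal solutions of $P_1(\lambda)$ vanish at $\ell'$.

**Rank 1.** The $L_1$-terms of $\nu(\mu)$ form an optimal solution of $P_1(\mu)$. So pruned leaves do not have rank 1. Lowering the single leaf $(1,j)$ below $\mu_{21}$ gives an alternative, so that leaf has rank 1. Raising all replies to a move $i\ge2$ above $\mu_{11}$ also gives an alternative, so $(i,1)$ has rank 1.

**Second-level alternatives.** Let $\lambda$ agree with $\mu$ on the unpruned leaves.

(i) Suppose $\lambda_{ij}\ge\mu_{i1}+\varepsilon$ at every pruned leaf. An optimal solution of $P_1(\lambda)$ vanishes on these leaves, and is therefore feasible for $P_1(\mu)$. So $\lambda\notin\mathrm{Alt}_2(\mu)$.

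(ii) Suppose $\lambda$ differs from $\mu$ only at $(i,j)$, with $\lambda_{ij}\in[\mu_{i1}-2\varepsilon,\mu_{i1}-\varepsilon]$. The solution of $P_1(\mu)$ above is feasible for $P_1(\lambda)$. It is positive at $(i,1)$, so it is not optimal for $P_1(\lambda)$. Hence $\lambda\in\mathrm{Alt}_2(\mu)$.

By (ii), $\nu_{ij}\ge L_2/d(\mu_{ij},\mu_{i1}-2\varepsilon)$, so pruned leaves have rank 2.

**The coefficient.** Put $U_{ij}=L_2/d(\mu_{ij},\mu_{i1}+\varepsilon)$, and let $\gamma_0=\gamma(\varepsilon_0)$ for one fixed admissible $\varepsilon_0$. For each pruned leaf, replace $\nu_{ij}$ by $U_{ij}$ and add $\gamma_0(\nu_{ij}-U_{ij})^+$ to $\nu_{i1}$.

The resulting vector is feasible for $P(\mu)$. The first-level constraints hold by the exchange claim. By (i), a second-level alternative either changes a leaf of rank 1 or lowers a pruned leaf below $\mu_{i1}+\varepsilon$, so its constraint holds. The remaining constraints hold because all coordinates are at least $cL_2$.

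Optimality of $\nu$ now gives, with sums over the pruned leaves,
$$(1-\gamma_0)\sum(\nu_{ij}-U_{ij})^+\le\sum(U_{ij}-\nu_{ij})^+\le L_2\sum\Big[\frac1{d(\mu_{ij},\mu_{i1}+\varepsilon)}-\frac1{d(\mu_{ij},\mu_{i1}-2\varepsilon)}\Big].$$
Divide by $L_2$, and let $\delta$, then $\eta$, then $\varepsilon$ tend to zero. ∎

## D Proof of the lower bound

We first show that an instance can be told apart from each of its alternatives by looking at a single leaf.

**Lemma 11.** *If $\lambda\in\mathrm{Alt}_{k+1}(\mu)$, then some leaf $\ell$ satisfies one of the following:*

*(a) $r_\lambda(\ell)\le k<r_\mu(\ell)$;*

*(b) $r_\mu(\ell)\le k$ and $\lambda_\ell\ne\mu_\ell$.*

*Proof.* Otherwise $\lambda$ and $\mu$ agree on every leaf with $r_\lambda(\ell)\le k$. The remaining coordinates of $\nu(\lambda)$ are $O(L_{k+1})$. Moreover, $\mathrm{Alt}_j(\lambda)=\mathrm{Alt}_j(\mu)$ for $j\le k$, because the two instances share their best move and $T_1,\dots,T_{k-1}$.

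It follows that $\nu(\lambda)+CL_{k+1}\mathbf 1$ is feasible for $P(\mu)$. Thus $F(\mu)\le F(\lambda)+O(L_{k+1})$, which contradicts $T_k(\lambda)<T_k(\mu)$. ∎

**Proof of Theorem 9.** All statistics are evaluated at time $\tau$. Let $u$ be the largest value of $\mathbb E_\mu[(b_i-\Lambda_i)^+]$ over all instances $\mu$ and all rows $i$ of $P(\mu)$. Nonnegativity rows contribute zero. For the other rows $\mathbb E_\mu[e^{-\Lambda_i}]=1$, so $u$ is finite. Put $z=1+R+u$.

We bound the deviations of the counts in terms of $z$, and then use these bounds to control $u$.

*Step 1: expected counts.* Fix $\mu$. Wald's identities give $\mathbb E_\mu[M_\ell]=0$ and $\mathbb E_\mu[M_\ell^2]\le\mathbb E_\mu[N_\ell]$. Since $\mathbf 1=\sum_{i\in B}q_ia_i$,
$$\mathbb E_\mu[\tau]-F(\mu)=\sum_{i\in B}q_i\,\mathbb E_\mu[\Lambda_i-b_i]\ge-Cu.\tag{10}$$
The left side is at most $R$. Using $|y|=y+2(-y)^+$, we get $\sum_{i\in B}q_i\,\mathbb E_\mu|\Lambda_i-b_i|\le Cz$.

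All $q_i$ are positive, and $(\Lambda_i-b_i)_{i\in B}=-AD$ by (1). Therefore
$$\mathbb E_\mu\|D\|_1\le Cz,\qquad |\mathbb E_\mu[N_\ell]-\nu_\ell|=|\mathbb E_\mu[D_\ell]|\le Cz.\tag{11}$$

*Step 2: concentration of the counts.* Let $k\le\min(r(\ell),n)$. By Lemma 2(c), $(KM)_\ell$ involves only leaves of rank at least $k$. By (11), its second moment is at most $C(L_k+z)$. Since $N-\nu=KM-D$, the inequalities of Markov and Chebyshev give
$$\mathbb P_\mu(|N_\ell-\nu_\ell|\ge\kappa L_k)\le Cz/L_k .$$
If $r(\ell)>k$, then $\nu_\ell\le\kappa L_k$. If $r(\ell)\le k$, use the last display at index $r(\ell)$, together with (2). For every $k\le n$, we obtain
$$\begin{aligned}\mathbb P_\mu(N_\ell\ge2\kappa L_k)&\le Cz/L_k&&\text{if }r_\mu(\ell)>k,\\ \mathbb P_\mu(N_\ell<2\kappa L_k)&\le Cz/L_k&&\text{if }r_\mu(\ell)\le k.\end{aligned}\tag{12}$$

*Step 3: separating events.* Let $i$ be the row of an alternative $\lambda$ of $\mu$. We claim that some event $E$, determined at time $\tau$, satisfies
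$$\mathbb P_\mu(E^c)+\mathbb P_\lambda(E)\le Cz\,e^{-b_i}.\tag{13}$$
If $\lambda\in\mathrm{Alt}_1(\mu)$, take $E=\{\hat s=s^*(\mu)\}$.

If $\lambda\in\mathrm{Alt}_{k+1}(\mu)$, then $e^{-b_i}=1/L_k$. Take $\ell$ from Lemma 11. In case (a), let $E=\{N_\ell<2\kappa L_k\}$ and apply (12) under both instances. In case (b), let $E$ be the event that $N_\ell\ge2\kappa L_k$ and that the average of the first $\lceil2\kappa L_k\rceil$ samples of $\ell$ is closer to $\mu_\ell$ than to $\lambda_\ell$. Then (13) follows from (12) and Hoeffding's inequality.

*Step 4: bounding $u$.* By a change of measure and (13),
$$\mathbb E_\mu[\min(1,e^{-\Lambda_i})]\le\mathbb P_\mu(E^c)+\mathbb P_\lambda(E)\le Cz\,e^{-b_i}.$$
For all real $y$ and $b\ge0$,
$$(b-y)^+\le e^{-y}+\ln\big(1+e^b\min(1,e^{-y})\big).$$
Jensen's inequality therefore gives $\mathbb E_\mu[(b_i-\Lambda_i)^+]\le1+\ln(1+Cz)$. Maximizing over instances and rows,
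$$u\le1+\ln\big(1+C(1+R+u)\big)\le C+\ln(1+R)+u/2 .$$
Hence $u\le C\ln(2+R)$. Substituting this into (10) and (11) proves both inequalities of Theorem 9. ∎
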